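# Variables versus Inequalities in Polyhedral Approximations of Ellipsoidal Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linearizing an ellipsoidal uncertainty set amounts to approximating the Euclidean ball within a factor $1+\epsilon$ by a projection of a polyhedron. For $\epsilon\le\frac12$, the construction of Ben-Tal and Nemirovski [2001] uses the optimal order of inequalities. We ask which accuracy can be reached in dimension $n\ge2$ with an arbitrary budget of $p\ge0$ additional variables and $q=n+m$ inequalities, $m\ge1$. We prove that the best accuracy satisfies

$$\ln(1+\epsilon^{-2})=\Theta\left(\frac dn\,\ln\Big(1+\frac m{n+d}\Big)\right),\qquad d=\min\{p+1,m\},$$

with absolute constants. In particular, the least number of inequalities is $n+\Theta(n\ln(1+1/\epsilon))$ for all $0<\epsilon\le n$. If $q/n$ tends to a constant larger than one, $p\to\infty$ and $p=o(n)$, the additional variables reduce the best factor $1+\epsilon$ by exactly $(1+o(1))\sqrt p$. If only nonnegative vectors matter, the best factor with $n$ inequalities and $p<n$ additional variables is $\Theta((n/(p+1))^{1/4})$.

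**Keywords:** Robust Optimization – Extended Formulations – Second-Order Cone – Polyhedral Approximation – Lower Bounds

**Mathematics Subject Classification:** 90C05 – 90C17 – 52A27 – 52B11

## 1 Introduction

Protecting a linear constraint against ellipsoidal uncertainty adds a Euclidean norm to it, the security buffer. To keep the model linear, one can replace the norm by a polyhedral function that overestimates it by a factor of at most $1+\epsilon$. Bärmann et al. [2016] study this approach with formulations having $\mathcal O(n\ln\frac1\epsilon)$ variables and inequalities for a row with $n$ uncertain coefficients. Their Corollary 2.14 asserts that this size is optimal for $\epsilon<\frac12$, based on a lower bound for the order of the number of inequalities.

Their experiments identify the size of the linear systems as the main obstacle, and they recommend coarse approximations as a remedy. This raises two questions which that lower bound does not answer. How small can a coarse approximation be? And how much accuracy does an additional variable buy when the number of inequalities is fixed? We answer both.

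### Related work

In Ben-Tal and Nemirovski [2001], the second-order cone is decomposed into a tower of three-dimensional cones, each of which is approximated by repeated reflections. A counting argument gives the matching bound of $\Omega(n\ln\frac1\epsilon)$ inequalities for $\epsilon\le\frac12$. Glineur [2000] refines the construction. The underlying mechanisms are the reflection relations of Kaibel and Pashkovich [2011] and the deformed products of Amenta and Ziegler [1999].

Without additional variables, the coarse range is understood. By Bárány and Füredi [1988], Carl and Pajor [1988] and Gluskin [1989], a polytope with $q\ge2n$ facets has $1+\epsilon=\Omega(\sqrt{n/\ln(q/n)})$. In Tikhomirov [2015], the bound $\Omega(n/\sqrt m)$ is proved for $q=n+m\le2n$. That paper states it in polar form, for vertices.

Barvinok and Veomett [2008] survey approximations by projections, and Litvak et al. [2014] show their limits for general convex bodies. Milman [1985] proves that every symmetric body has a projection of a section of almost full dimension at bounded distance from a ball. Our constructions with $q$ close to $n$ are explicit instances of this phenomenon for the simplex.

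For projections approximating the ball, the lower bounds we know of count faces. They yield $m=\Omega(n/(\epsilon^2\ln\epsilon))$ for $\epsilon\ge2$, which says nothing at $\epsilon=\sqrt n$. The correct order turns out to be $n/\epsilon$.

### Contribution

For $p$ additional variables and $q>n$ inequalities, put

$$m:=q-n,\qquad d:=\min\{p+1,m\},\qquad\Lambda:=\frac dn\ln\Big(1+\frac m{n+d}\Big).\tag{1}$$

Our main result, Theorem 3.5, is that the best accuracy satisfies $\ln(1+\epsilon^{-2})=\Theta(\Lambda)$ for all $n\ge2$. It has the following special cases.

| Budget | Best approximation |
|---|---|
| $q\le2n$ | $1+\epsilon=\Theta\big(n/\sqrt{dm}\big)$ |
| $q\ge2n$ and $(p+1)\ln(q/n)\le n$ | $1+\epsilon=\Theta\Big(\sqrt{n/((p+1)\ln(q/n))}\Big)$ |
| $\Lambda\ge1$ | $\ln(1+1/\epsilon)=\Theta(\Lambda)$ |

The first two rows extend the above results from $p=0$ to extended formulations. Their lower bounds are the main new part. In the third row, counting suffices, and $\epsilon$ is determined only up to a constant in the exponent. The constructions combine known ingredients.

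For $q$ proportional to $n$ and $1\ll p\ll n$, Theorem 3.7 determines the gain from the additional variables with its leading constant. Theorem 4.1 treats coarse approximations with $q\ge n$ on the nonnegative orthant. This case arises for nonnegative variables with uncorrelated uncertainty, as in the knapsack instances of Bärmann et al. [2016].

Section 2 gives the constructions and Section 3 the matching lower bounds. Section 4 deals with nonnegative variables.

## 2 Approximation of the Second-Order Cone with a Given Budget

Throughout, $\mathbb B^n$ is the Euclidean unit ball, $\|\cdot\|$ the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. Constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute. We often use $\ln(1+sy)\le s\ln(1+y)$ for $s\ge1$, $y\ge0$.

### 2.1 Formulations and Their Size

**Definition 2.1.** *A* $(p,q)$-formulation *of $P\subseteq\mathbb R^n$ is a description*

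$$P=\{x\in\mathbb R^n\mid\exists z\in\mathbb R^p:\ a_i^Tx+c_i^Tz\le b_i,\ i=1,\dots,q\}.\tag{2}$$

*We call $P$ an* outer $\epsilon$-approximation *of $\mathbb B^n$ if $\mathbb B^n\subseteq P\subseteq(1+\epsilon)\mathbb B^n$. The infimum of these $\epsilon$ over all $(p,q)$-formulations is $\epsilon(n,p,q)$, and $K(n,p,q):=1+\epsilon(n,p,q)$.*

Zero rows and columns are allowed, so $p$ and $q$ are upper bounds. Allowing equations would change nothing, because for full-dimensional $P$ they can be used to eliminate additional variables.

**Remark 2.2.** *Scaling and homogenization turn an outer $\epsilon$-approximation of $\mathbb B^n$ into an inner or an outer $\epsilon$-approximation of $\mathbb L^n=\{(r,x)\mid\|x\|\le r\}$ with the same $p$ and $q$. Fixing $r$ reverses this. Thus $K(n,p,q)$ is the best guarantee for the security buffer that a cone approximation of this size gives in the robust counterpart of Bärmann et al. [2016, Theorem 3.5].*

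### 2.2 Building Blocks

We begin with standard polytopes that need no additional variables.

**Lemma 2.3.** *For integers $k,m\ge1$, the ball $\mathbb B^k$ has an outer $\epsilon$-approximation with a $(0,k+m)$-formulation and $\ln(1+\epsilon^{-2})=\Omega(\frac1k\ln(1+\frac mk))$.*

*Proof.* Let $M=1+m/k$, so that $kM$ inequalities are available. Under Cartesian products, the numbers of inequalities add up, and so do the squared circumradii. For $\delta\le1$, the unit sphere of $\mathbb R^j$ has a $\delta$-net with at most $(1+2/\delta)^j$ points $u$. The inequalities $u^Tx\le1$ define an outer $\delta^2$-approximation of $\mathbb B^j$.

If $M<5$, let $s=\min\{m,k\}\ge m/4$. Take a product of $s$ regular simplices of inradius $1$ and dimensions at most $2k/s$. The circumradius of such a simplex equals its dimension. The product has $k+s$ facets and squared circumradius at most $2k^2/s$, and $s\ge\frac k4\ln M$.

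If $5\le M<5^k$, let $j=\lfloor\log_5M\rfloor$. Take a product of $\lceil k/j\rceil$ net polytopes with $\delta=\frac12$ and dimensions at most $j$. It has at most $kM$ facets and squared circumradius at most $8k/j$.

If $M\ge5^k$, take a single net with $\delta=2/(M^{1/k}-1)\le\frac12$. Then $1+\delta^{-4}\ge1+2/\delta=M^{1/k}$. □

The next lemma is the construction of Ben-Tal and Nemirovski [2001] and Glineur [2000], modified so that each step divides the angle by $\beta$.

**Lemma 2.4.** *For integers $t,L\ge1$ and even $\beta\ge4$, the ball $\mathbb B^t$ has an outer $\beta^{-L}$-approximation with a $(9tL,\,8tL\beta)$-formulation.*

*Proof.* Write $e(\varphi)=(\cos\varphi,\sin\varphi)$ and $\theta_l=2\pi/\beta^l$, and let $g_l(\varphi)$ be the distance from $\varphi$ to $2\theta_l\mathbb Z$. Let $D_L$ be the set of $(r,y_0)$ for which there are $y_1,\dots,y_{L-1}\in\mathbb R^2$ with

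$$\begin{aligned}y_{l-1}^Te(j\theta_l)&\le y_l^Te(g_l(j\theta_l))&&(1\le l<L,\ 0\le j\le\beta),\\ y_{L-1}^Te(j\theta_L)&\le r&&(0\le j\le\beta).\end{aligned}$$

Suppose $\|y_0\|\le r$. Given $y_{l-1}=\|y_0\|e(\varphi)$, choose $y_l=\|y_0\|e(g_l(\varphi))$. This is feasible, because $g_l$ is $2\pi$-periodic and does not increase angular distances.

Conversely, let $(r,y_0)\in D_L$. For $\varphi\in[0,\theta_{l-1}]$, the vector $e(\varphi)$ is a nonnegative combination of two consecutive vectors $e(j\theta_l)$. The same combination of the inequalities gives $y_{l-1}^Te(\varphi)\le y_l^Te(g_l(\varphi))$ for $l<L$, and $g_l(\varphi)\in[0,\theta_l]$. For $l=L$, the two coefficients sum to at most $1/\cos(\theta_L/2)$. Starting from the direction of $y_0$, we obtain

$$\|y_0\|\le r/\cos(\pi/\beta^L)\le r\exp(\pi^2\beta^{-2L}).$$

The case $t=1$ is trivial. For $t\ge2$, pair the coordinates, bound the norm of each pair by a new variable, and repeat, with the last variable set to $1$. Stage $l$ of this tower has at most $2^{1-l}t$ cones, which we replace by $D_{L+l}$. This takes at most $t(4L+5)$ additional variables and $t(2L+4)(\beta+1)$ inequalities. The approximation factor is at most $\exp(\pi^2\beta^{-2L}/15)\le1+\beta^{-L}$. □

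**Lemma 2.5.** *Split $x\in\mathbb R^n$ into blocks $x_1,\dots,x_t$. Let each $\{x_j\mid A_jx_j\le\mathbf1\}$ be an outer $\epsilon_1$-approximation of the unit ball of its block, and let $P_0$ be an outer $\epsilon_0$-approximation of $\mathbb B^t$. Then*

$$P=\{x\mid\exists z\in P_0:\ A_jx_j\le z_j\mathbf1,\ j=1,\dots,t\}$$

*satisfies $\mathbb B^n\subseteq P\subseteq(1+\epsilon_0)(1+\epsilon_1)\mathbb B^n$.*

*Proof.* For $x\in\mathbb B^n$, take $z_j=\|x_j\|$. Conversely, the constraints imply $\|x_j\|\le(1+\epsilon_1)|z_j|$. □

### 2.3 The Upper Bound

**Theorem 2.6.** *For $q>n\ge2$ and $p\ge0$, there is an outer $\epsilon$-approximation of $\mathbb B^n$ with a $(p,q)$-formulation and $\ln(1+\epsilon^{-2})=\Omega(\Lambda)$.*

*Proof.* If $d<40$, apply Lemma 2.3. Otherwise let $\beta=2\lfloor2m/d\rfloor$. It satisfies $\beta\ge4$ and $1+m/d\le\beta\le4m/d$.

If $d\ge40n$, apply Lemma 2.4 with $t=n$ and $L=\lfloor d/(40n)\rfloor$. This uses at most $d-1$ additional variables and $m$ inequalities, and $\ln(1+\epsilon^{-2})\ge2L\ln\beta\ge\Lambda/40$.

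If $40\le d<40n$, apply Lemma 2.5 with $t=\lfloor d/40\rfloor$ blocks of dimension at most $2n/t$. A block of dimension $k$ receives $k+\lfloor m/(5t)\rfloor$ inequalities. Lemma 2.3 gives

$$\ln(1+\epsilon_1^{-2})=\Omega\Big(\frac tn\ln\Big(1+\frac m{20n}\Big)\Big)=\Omega(\Lambda).$$

Take $P_0$ from Lemma 2.4 with $L=1$. Then $\epsilon_0\le1$ and $\ln(1+\epsilon_0^{-2})\ge\ln\beta\ge\Lambda/40$. We have used at most $10t\le p$ additional variables and $n+m/5+8t\beta\le q$ inequalities. The overall accuracy is at most $3\max\{\epsilon_0,\epsilon_1\}$, which proves the claim. □

## 3 Lower Bounds for Extended Formulations

Several proofs below use the following fact. If a smooth function attains its maximum over a polytope at $x$, its Hessian is negative semidefinite on the space of directions that preserve all constraints tight at $x$. We call this space the *tangent space*. Comparing its dimension with a trace is inspired by discrepancy arguments such as that of Lovett and Meka [2015].

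### 3.1 Two Known Bounds

The first bound is a version of the counting argument of Ben-Tal and Nemirovski [2001].

**Lemma 3.1.** *Let $P$ have a $(p,q)$-formulation.*

(a) *If $p<q$, then $P$ is described by at most $(eq/(p+1))^{p+1}$ inequalities in $x$ alone.*

(b) *If $P$ is nonempty and bounded, it has a $(d-1,q)$-formulation.*

(c) *If $n\ge2$ and $P$ is an outer $\epsilon$-approximation of $\mathbb B^n$, then $\ln(1+\epsilon^{-2})\le96\Lambda+48$.*

*Proof.* (a) By Farkas' lemma, one inequality for each extreme ray of $\{\lambda\ge0\mid\sum_i\lambda_ic_i=0\}$ suffices. Such a ray is determined by its support, which has at most $p+1$ elements.

(b) Write (2) as $Ax+Cz\le b$ and delete columns of $C$ until the remaining $p'$ columns form a basis of its range. As $P$ is bounded, $(A,C)$ has rank $n+p'$. By LP duality, both $x_1$ and $-x_1$ are nonnegative combinations of the left-hand sides. Adding the two combinations gives a nontrivial dependence among the rows. Hence $n+p'\le q-1$.

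(c) Let $K=1+\epsilon$. By (a) and (b), $P$ has at most $(eq/d)^d$ facets. For their unit normals $u$, the caps $\{y\mid u^Ty\ge1/K\}$ cover the unit sphere. Each has normalized measure at most $(1-K^{-2})^{(n-1)/2}$. Therefore

$$\ln(1+\epsilon^{-2})\le6\ln\Big(1+\frac1{\epsilon(2+\epsilon)}\Big)=-6\ln(1-K^{-2})\le24\,\frac dn\ln\frac{eq}d,$$

where the first inequality follows by treating $\epsilon\le1$ and $\epsilon\ge1$ separately. From $q\le(n+d)(1+\frac m{n+d})$ we get $\frac dn\ln\frac{eq}d\le\Lambda+\frac dn+1$. Finally, $\frac dn\le1+3\Lambda$, because $d\ge n$ implies $\frac m{n+d}\ge\frac12$. □

Part (c) settles the problem unless $\Lambda$ is small. For small $\Lambda$, we will reduce to the following known theorem, of which we include a short proof.

**Theorem 3.2** (Bárány and Füredi [1988], Carl and Pajor [1988], Gluskin [1989], Tikhomirov [2015]). *For $q>N\ge2$,*

$$K(N,0,q)^2\ge\frac N{64\ln(q/N)}.$$

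*Proof.* Let $P=\{x\mid a_i^Tx\le1,\ i=1,\dots,q\}$ be bounded, with $\|a_i\|\le1$.

Suppose $r:=q-N\le N$. Let $s_i(x)=1-a_i^Tx$ and $\kappa=(N-1)/(2q)$. Maximize $\|x\|^2-\kappa\sum_is_i(x)^2$ over the points of $P$ with $\sum_is_i(x)=q$. If $\alpha$ slacks are positive at a maximizer $x$, the tangent space has dimension at least $\alpha-r-1$. Taking the trace of the Hessian shows that its dimension is at most $\kappa\alpha$. Thus

$$\sum_is_i(x)^2\ge\frac{q^2}\alpha\ge\frac{(1-\kappa)q^2}{r+1}.$$

Comparing with the objective value at $0$ gives

$$\|x\|^2\ge\kappa\Big(\frac{(1-\kappa)q^2}{r+1}-q\Big)=\frac{(N-1)^2}{4(r+1)}\ge\frac{N^2}{32r}\ge\frac N{64\ln(q/N)}.$$

Suppose $q\ge2N$. Let $\lambda=2\ln(2q/N)$ and $\Phi(x)=\sum_i\exp(\lambda a_i^Tx)$, and maximize $\|x\|^2-N\lambda^{-2}\ln\Phi(x)$ over $P$. The Hessian of $\ln\Phi$ is positive semidefinite with trace at most $\lambda^2$, so the tangent space at a maximizer has dimension at most $N/2$. At least $N/2$ inequalities are therefore tight, and $\Phi(x)\ge Ne^\lambda/2$. Comparing with $0$ gives

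$$\|x\|^2\ge\frac N{\lambda^2}\Big(\lambda-\ln\frac{2q}N\Big)=\frac N{2\lambda}\ge\frac N{8\ln(q/N)}.\qquad\square$$

### 3.2 Removing the Additional Variables

Projecting out $z$ creates many inequalities. We instead substitute an affine function of $x$ for $z$, which keeps their number at $q$. This is an affine decision rule in the sense of Ben-Tal et al. [2004]. If the lifted polytope is centrally symmetric, the theorem of Kadec and Snobar [1971] provides such a function at the loss of a factor $1+\sqrt p$. Lifted polytopes with fewer than $2n$ facets are never symmetric, so we need a different argument.

Its first step shows that a well-spread distribution of unit vectors can be reweighted to have a long mean, while $p$ prescribed averages are preserved.

**Lemma 3.3.** *Let $0<\eta\le\frac1{20}$. Let finitely many unit vectors $w_i$, vectors $g_i\in\mathbb R^p$ and a probability vector $\mu$ be given, with*

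$$\Big\|\sum_i\mu_iw_iw_i^T\Big\|_F^2\le\frac{\eta^9}{2(p+1)}.$$

*Then there is a probability vector $\theta$ with $\sum_i\theta_ig_i=\sum_i\mu_ig_i$ and $\|\sum_i\theta_iw_i\|\ge(1-9\eta)/\sqrt{p+3}$.*

*Proof.* Put $\delta=\eta^3$, $R=2(p+1)/\delta^2$ and $M(\theta)=\sum_i\theta_iw_iw_i^T$. The assumption reads $\|M(\mu)\|_F^2\le\delta/R$. By splitting indices into copies, we may assume $\mu_i\le1/R$. Let $\mathcal D$ be the polytope of probability vectors with the same mean of $g$ as $\mu$. It is defined by nonnegativity and $p+1$ equations.

*Step 1: a nearly orthonormal support.* Let $\sigma$ minimize

$$G(\theta)=\|M(\theta)\|_F^2-(1+\delta)\|\theta\|^2$$

over all $\theta\in\mathcal D$ with entries at most $1/R$. Let $I=\{i\mid\sigma_i=1/R\}$ and $J=\{i\mid0<\sigma_i<1/R\}$. The tangent space is a subspace of $\mathbb R^J$ of dimension at least $|J|-p-1$, and $G$ is nonnegative on it. The positive semidefinite form $\|M(\cdot)\|_F^2$ has trace $|J|$ on $\mathbb R^J$. Hence $(1+\delta)(|J|-p-1)\le|J|$, which gives $|J|\le\delta R$. Consequently,

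$$\sum_{i\in J}\sigma_i\le\delta\qquad\text{and}\qquad|I|\ge(1-\delta)R.$$

From $G(\sigma)\le G(\mu)\le\delta/R$ and $\|\sigma\|^2\le1/R$ we get

$$\sum_{i,j}\sigma_i\sigma_j(w_i^Tw_j)^2=\|M(\sigma)\|_F^2\le\frac{1+2\delta}R.$$

The Gram matrix $H$ of $(w_i)_{i\in I}$ thus satisfies $\|H-\mathrm{Id}\|_F^2=\|H\|_F^2-|I|\le3\delta R$. After enlarging the ambient space, the polar decomposition yields orthonormal vectors $(f_i)_{i\in I}$ with

$$\sum_{i\in I}\|w_i-f_i\|^2=\|H^{1/2}-\mathrm{Id}\|_F^2\le\|H-\mathrm{Id}\|_F^2\le3\delta R.$$

Extend them to an orthonormal family indexed by $I\cup J$, and discard all other indices. The vectors $v_i=w_i-f_i$ have norm at most $2$, so $\sum_i\sigma_i\|v_i\|^2\le7\delta$.

*Step 2: concentrating the weights.* Let $W$ and $V$ be the matrices with columns $w_i$ and $v_i$. Let $\theta$ maximize

$$F(\theta)=\|\theta\|^2-\eta^{-2}\|V(\theta-\sigma)\|^2$$

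over all $\theta\in\mathcal D$ that satisfy the two further equations

$$\sum_i(\theta_i-\sigma_i)\|v_i\|^2=0,\qquad(W\sigma)^TW(\theta-\sigma)=0.\tag{3}$$

Consider the vectors $\xi$, indexed by the support of $\theta$, for which $(\sqrt{\theta_i}\,\xi_i)_i$ lies in the tangent space. They form a subspace of codimension at most $p+3$, on which

$$\sum_i\theta_i\xi_i^2\le\eta^{-2}\Big\|\sum_i\sqrt{\theta_i}\,\xi_iv_i\Big\|^2.$$

Let $\Pi$ be the orthogonal projection onto this subspace. Taking traces and using the first equation in (3) gives $\sum_i\theta_i\Pi_{ii}\le7\delta/\eta^2=7\eta$. The numbers $1-\Pi_{ii}$ lie in $[0,1]$ and sum to at most $p+3$. By the Cauchy–Schwarz inequality,

$$1-7\eta\le\sum_i\theta_i(1-\Pi_{ii})\le\|\theta\|\sqrt{p+3}.$$

Moreover, $F(\theta)\ge F(\sigma)\ge0$ gives $\|V(\theta-\sigma)\|\le\eta\|\theta\|$. With the second equation in (3) and the orthonormality of the $f_i$, we conclude

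$$\|W\theta\|\ge\|W(\theta-\sigma)\|\ge\|\theta-\sigma\|-\eta\|\theta\|\ge(1-\eta)\|\theta\|-R^{-1/2}\ge\frac{1-9\eta}{\sqrt{p+3}}.\qquad\square$$

We now choose the affine function by maximizing a determinant, as in John [1948], with an added quadratic penalty.

**Lemma 3.4.** *Let $0<\eta\le\frac1{20}$, $q>n$, and let $N$ be an integer with $1\le N\le n-2(p+1)\eta^{-10}$. Then*

$$K(n,p,q)\ge\frac{1-11\eta}{\sqrt{p+3}}\,K(N,0,q).$$

*Proof.* Let $\mathbb B^n\subseteq P\subseteq K\mathbb B^n$, and let $Q$ be the set of solutions $(x,z)$ of (2). We construct an $N$-dimensional subspace $E$ and an affine map $\zeta$ such that

$$(x,\zeta(x))\in Q\quad\text{for all }x\in E\text{ with }\|x\|\le\frac{1-11\eta}{\sqrt{p+3}}.\tag{4}$$

This proves the lemma, since $\{x\in E\mid(x,\zeta(x))\in Q\}$ is described by $q$ inequalities and lies in $K\mathbb B^n$.

The number of inequalities plays no role in (4). We may therefore intersect $Q$ with a box that contains a lift of each vertex of $P$. We may also parametrize the affine hull of $Q$ by $x$ and at most $p$ further variables, and delete inequalities whose left-hand side vanishes. Thus we assume that $Q$ is a full-dimensional polytope. As $0$ is interior to $P$, some point $(0,z)$ satisfies all inequalities strictly.

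Let $\rho=(1-10\eta)/\sqrt{p+3}$. Over $T\in\mathbb R^{n\times n}$ with $\det T>0$, matrices $Z$ and vectors $z_0$, consider the problem

$$\max\ \ln\det T-\tfrac12\|T\|_F^2\qquad\text{s.t.}\quad\rho\|Ta_i+Zc_i\|+c_i^Tz_0\le b_i\quad\text{for all }i.\tag{5}$$

The constraints say that $(\rho T^Ty,\ z_0+\rho Z^Ty)\in Q$ for all $y\in\mathbb B^n$. They define a compact convex set with a Slater point at which $\det T>0$, so the maximum is attained. A maximizer also maximizes the linearized objective over this set, and the Karush–Kuhn–Tucker conditions apply.

Write $u_i=Ta_i+Zc_i$ and $s_i=\rho\|u_i\|$. There are multipliers $\lambda_i\ge0$ and subgradients $w_i$ of the norm at $u_i$ with

$$\rho\sum_i\lambda_iw_ia_i^T=T^{-T}-T,\qquad\sum_i\lambda_iw_ic_i^T=0,\qquad\sum_i\lambda_ic_i=0,$$

and $s_i=b_i-c_i^Tz_0$ whenever $\lambda_i>0$. Multiply the first equation by $T^T$ and the second by $\rho Z^T$ from the right, and add them. This gives

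$$\sum_i\lambda_is_iw_iw_i^T=\mathrm{Id}-TT^T.\tag{6}$$

Hence $T$ is a contraction, and the matrix (6) has its eigenvalues in $[0,1]$. Its trace is $k:=\sum_i\lambda_is_i$.

We claim that $k\le2(p+1)\eta^{-9}$. Suppose not. For the indices with $\lambda_is_i>0$, put $\mu_i=\lambda_is_i/k$ and $g_i=c_i/s_i$. These $w_i$ are unit vectors, and (6) gives $\|\sum_i\mu_iw_iw_i^T\|_F^2\le1/k$. Take $\theta$ from Lemma 3.3. Set $\lambda_i'=\theta_i/s_i$ for these indices and $\lambda_i'=\lambda_i/k$ for all others. Then

$$\sum_i\lambda_i'c_i=\frac1k\sum_i\lambda_ic_i=0,\qquad\sum_i\lambda_i'b_i=\sum_i\lambda_i's_i=1.$$

With $a=\sum_i\lambda_i'a_i$, the inequality $a^Tx\le1$ is therefore valid for $P\supseteq\mathbb B^n$, so $\|a\|\le1$. But

$$\|a\|\ge\|Ta\|=\Big\|\sum_i\lambda_i'u_i\Big\|=\frac1\rho\Big\|\sum_i\theta_iw_i\Big\|\ge\frac{1-9\eta}{1-10\eta}>1,$$

a contradiction.

By the claim, at most $k/\eta\le2(p+1)\eta^{-10}$ singular values of $T$ are smaller than $\sqrt{1-\eta}$. Thus $T^T\mathbb B^n$ contains the ball of radius $1-\eta$ in some $N$-dimensional subspace $E$. The map $\zeta(x)=z_0+Z^TT^{-T}x$ satisfies (4). □

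### 3.3 The Trade-Off

**Theorem 3.5.** *For all integers $q>n\ge2$ and $p\ge0$, with $\Lambda$ as in (1),*

$$\ln\big(1+\epsilon(n,p,q)^{-2}\big)=\Theta(\Lambda).$$

*Proof.* Theorem 2.6 gives one direction. For the other, Lemma 3.1(c) allows us to assume that $\Lambda$ is smaller than an absolute constant of our choice. Let $\eta=\frac1{22}$ and $\gamma=2\eta^{-10}$. Since $\Lambda\ge\frac dn\ln(1+\frac d{n+d})$, we may assume $d\le n/(2\gamma)$.

Let $N=n-\gamma d\ge n/2$. As $d\le m$ and $d\le n$, we have

$$\ln\frac qN\le\ln\Big(1+\frac{2(1+\gamma)m}n\Big)=\mathcal O\Big(\ln\Big(1+\frac m{n+d}\Big)\Big).$$

Lemma 3.1(b), Lemma 3.4 and Theorem 3.2 now give

$$K(n,p,q)^2=K(n,d-1,q)^2\ge\frac1{4(d+2)}\cdot\frac N{64\ln(q/N)}=\Omega(1/\Lambda).$$

For small $\Lambda$, this implies $K\ge2$ and hence $\epsilon\ge K/2$. Therefore $\ln(1+\epsilon^{-2})\le4K^{-2}=\mathcal O(\Lambda)$. □

If the number of variables is unrestricted, we obtain the theorem of Ben-Tal and Nemirovski [2001] for the whole range of accuracies, up to that of the simplex.

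**Corollary 3.6.** *For $n\ge2$ and $0<\epsilon\le n$, the least number of inequalities in an extended formulation of an inner or outer $\epsilon$-approximation of $\mathbb L^n$ is*

$$n+\Theta\big(n\ln(1+1/\epsilon)\big).$$

*Proof.* For $d=m$, we have $\Lambda=\Theta(\min\{m/n,(m/n)^2\})$. With $y=\ln(1+1/\epsilon)$, we have $\ln(1+\epsilon^{-2})=\Theta(\min\{y,y^2\})$. By Theorem 3.5 and Remark 2.2, the least $m$ is $\Theta(ny)$. Rounding does not affect this, as $ny\ge\ln2$. □

### 3.4 The Exact Gain from Additional Variables

With a linear number of inequalities, the block construction of Lemma 2.5 attains even the optimal leading constant.

**Theorem 3.7.** *Fix $M>1$, and let $n\to\infty$ with $q/n\to M$, $p\to\infty$ and $p/n\to0$. Then*

$$K(n,p,q)=(1+o(1))\,\frac{K(n,0,q)}{\sqrt p}.$$

*Proof.* Let $f(k,l)=K(k,0,l)^2$ and $\phi(M)=\inf\{f(k,l)/k\mid k<l<Mk\}$. Theorem 3.2 shows that $\phi(M)>0$. Cartesian products give

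$$f(k+k',l+l')\le f(k,l)+f(k',l').$$

Taking $k'$ copies of a polytope of dimension $k$ and $k$ copies of one of dimension $k'$ shows that $\phi$ is midpoint convex. It is also monotone, hence continuous on $(1,\infty)$.

We claim that

$$f(k,l)/k\to\phi(M)\qquad\text{whenever }k\to\infty\text{ and }l/k\to M.\tag{7}$$

The limit inferior is at least $\phi(M')$ for every $M'>M$. For the limit superior, fix $k_0<l_0<Mk_0$ and take a $k$-dimensional section of a product of $\lceil k/k_0\rceil$ polytopes of dimension $k_0$ with $l_0$ inequalities each. This proves (7). In particular, $K(n,0,q)^2=(1+o(1))\phi(M)n$.

Fix $0<\eta\le\frac1{20}$. Lemma 3.4 applies with $N=n-o(n)$, so (7) gives

$$K(n,p,q)^2\ge\big((1-11\eta)^2-o(1)\big)\,\phi(M)\,n/p.$$

For the converse, let $t=\lfloor p/(1+\eta)\rfloor$. By Theorem 2.6, there is an integer $C$ depending only on $\eta$ such that, for large $t$, the ball $\mathbb B^t$ has an outer $\eta$-approximation with a $(\lfloor\eta t\rfloor,Ct)$-formulation. Use it as $P_0$ in Lemma 2.5, with blocks of dimension at most $k=\lceil n/t\rceil$ and $l=\lfloor q/t\rfloor-C$ inequalities per block. The result is a $(p,q)$-formulation. Since $k\to\infty$ and $l/k\to M$,

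$$K(n,p,q)^2\le(1+\eta)^2f(k,l)=\big((1+\eta)^3+o(1)\big)\,\phi(M)\,n/p.$$

Letting $\eta\to0$ completes the proof. □

## 4 The Robust Counterpart with Nonnegative Variables

Consider a robust constraint $\hat a^Tx+\|B^Tx\|\le b$ with $x\ge0$. If the uncertain coefficients are uncorrelated, $B$ is a nonnegative diagonal matrix, and the norm is only evaluated at nonnegative vectors. The bounds of Section 3 need not hold in this case.

Let $K_+(n,p,q)$ be the infimum of all $K$ for which some $P$ with a $(p,q)$-formulation satisfies

$$\mathbb B^n\cap\mathbb R^n_+\subseteq P\cap\mathbb R^n_+\subseteq K\mathbb B^n.$$

The bounds $x\ge0$ are not counted in $q$.

**Theorem 4.1.** *Let $q\ge n\ge2$ and $0\le p<q$, and assume that $h:=(p+1)\ln\frac{eq}{p+1}\le n$. Then*

$$K_+(n,p,q)=\Theta\left(\Big(\frac nh\ln\frac{en}h\Big)^{1/4}\right).$$

*In particular, $K_+(n,p,n)=\Theta((n/(p+1))^{1/4})$ for $0\le p<n$.*

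*Proof.* In this proof, $d=p+1$, $\nu=n/h$ and $\Gamma=\nu\ln(e\nu)$. We have $1\le d\le h\le n$ and $1\le\Gamma\le\nu^2$. We must show $K_+^2=\Theta(\sqrt\Gamma)$.

*Lower bound.* As $K_+\ge1$, we may assume $\Gamma\ge9$. Let $\delta=\Gamma^{-1/2}$ and $\ell=\ln(1/\delta)$. Then $\ell\ge\max\{1,\frac14\ln(e\nu)\}$ and $\delta n\ge1$. Let $\xi\in\{0,1\}^n$ have independent entries with mean $\delta$. We use a weak form of an inequality of Kearns and Saul [1998]:

$$\mathbb E\,e^{\tau\xi_i}\le\exp(\delta\tau+\tau^2/\ell)\qquad(\tau\ge0).$$

For $\tau\ge\ell$, it follows from $\xi_i\le1$. For $\tau\le\ell$, it follows from $\delta(e^\tau-1-\tau)\le\delta e^\ell\tau^2/\ell^2\le\tau^2/\ell$. For $w\ge0$ with $\|w\|\le1$, Chernoff's bound now gives

$$\Pr\big(w^T\xi>9\delta\sqrt n\big)\le\exp(-16\delta^2n\ell)\le e^{-4h}.$$

By Lemma 3.1(a), $P$ is described by at most $e^h$ inequalities $v^Tx\le v_0$. Since $P\supseteq\mathbb B^n\cap\mathbb R^n_+$, the positive part of $v$ has norm at most $v_0$. Hence $x=\xi/(9\delta\sqrt n)$ lies in $P$ with probability at least $1-e^{-3}$. By the Paley–Zygmund inequality, $\|\xi\|^2\ge\delta n/2$ with probability at least $\frac18>e^{-3}$. For some $\xi$, both events occur, and then $\|x\|^2\ge\sqrt\Gamma/162$.

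*Upper bound.* Lemma 2.5 and its proof remain valid for nonnegative $x$ if the blocks are approximated only on their nonnegative orthants. If $d\ge40$, take $t=\lfloor d/40\rfloor$ blocks with $q'=\lfloor q/(5t)\rfloor$ inequalities each, and take $P_0$ from Lemma 2.4 with $L=1$ and $\beta=4$. This is a $(p,q)$-formulation. If $d<40$, take $t=1$, $q'=q$ and no additional variables.

In both cases, the blocks have dimension at most $k=\lceil n/t\rceil\le160n/d$, and $q'\ge q/(10t)$. Thus

$$q'\ge\frac k{20},\qquad\ln(10eq')\ge\frac hd\ge\frac k{160\nu}.\tag{8}$$

It suffices to find $q'$ inequalities valid for $\mathbb B^k$ that force $\|x\|^2=\mathcal O(\sqrt\Gamma)$ on $\mathbb R^k_+$. One of them is $\sum_ix_i\le\sqrt k$. Let $j=\lfloor ck/\Gamma\rfloor$ for a small absolute constant $0<c\le1$.

If $j\ge1$, add the inequalities of a $\frac12$-net on every set of $j$ coordinates. There are at most $Y=(5ek/j)^j$ of these, and

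$$\ln\big(10e(1+Y)\big)\le3\ln Y\le\frac{3ck}\Gamma\ln\frac{5e\Gamma}c\le\frac{3ck}\nu\Big(2+\ln\frac{5e}c\Big).$$

For small $c$, (8) gives $1+Y\le q'$. The $j$ largest entries of a feasible $x\ge0$ have norm at most $2$, and every other entry is at most $2/\sqrt j$. Hence $\|x\|^2\le4+2\sqrt{k/j}=\mathcal O(\sqrt\Gamma)$.

If $j=0$, then $k<\Gamma/c$. For $k\ge100$, partition the coordinates into $\lceil k/100\rceil$ groups of size at most $100$ and bound the sum over each group by $10$. By (8), this fits into $q'$ inequalities. For $k<100$, add nothing. In either case all entries are at most $10$, so $\|x\|^2\le10\sqrt k=\mathcal O(\sqrt\Gamma)$.

Finally, for $q=n$ and $y=n/d\ge1$, we have $\nu=y/\ln(ey)\ge1$ and $\Gamma=\Theta(y)$. This gives the last statement. □

## 5 Conclusions and Future Work

Theorem 3.5 shows how far the linearization of a second-order cone can be reduced by accepting a coarser accuracy or by trading variables for inequalities. For $1\le\epsilon\le n$, it takes $\Theta(n/\epsilon)$ inequalities beyond the first $n$. With $2n$ inequalities and $p<n$ additional variables, the best factor is of order $\sqrt{n/(p+1)}$. On nonnegative vectors, $n$ inequalities already achieve the square root of this factor, and no better.

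These bounds concern approximations of the cone itself. They do not exclude smaller reformulations that use the other constraints of a particular instance. The constants in our lower bound are large, so it gives no numerical guidance for cone sizes such as those tested by Bärmann et al. [2016].

Three questions are left open here: the value of $\phi(M)$ in the proof of Theorem 3.7, the order of $K_+(n,p,q)$ for $q<n$, and the leading constant in Corollary 3.6 as $\epsilon\to0$.

## References

N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics*, 223:57–90, 1999.

I. Bárány and Z. Füredi. Approximation of the sphere by polytopes having few vertices. *Proceedings of the American Mathematical Society*, 102:651–659, 1988.

A. Bärmann, A. Heidt, A. Martin, S. Pokutta, and C. Thurner. Polyhedral approximation of ellipsoidal uncertainty sets via extended formulations: a computational case study. *Computational Management Science*, 13(2):151–193, 2016.

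A. Barvinok and E. Veomett. The computational complexity of convex bodies. *Contemporary Mathematics*, 453:117–137, 2008.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99:351–376, 2004.

B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Inventiones Mathematicae*, 94:479–504, 1988.

F. Glineur. Computational experiments with a linear approximation of second-order cone optimization. Image Technical Report 001, Faculté Polytechnique de Mons, 2000.

E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64:85–96, 1989.

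F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pages 187–204. Interscience, 1948.

M. I. Kadec and M. G. Snobar. Some functionals over a compact Minkowski space. *Mathematical Notes*, 10:694–696, 1971.

V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In *Proceedings of IPCO 2011*, pages 287–300, 2011.

M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. In *Proceedings of UAI 1998*, pages 311–319, 1998.

A. E. Litvak, M. Rudelson, and N. Tomczak-Jaegermann. On approximation by projections of polytopes with few facets. *Israel Journal of Mathematics*, 203:141–160, 2014.

S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44:1573–1582, 2015.

V. D. Milman. Almost Euclidean quotient spaces of subspaces of a finite-dimensional normed space. *Proceedings of the American Mathematical Society*, 94:445–449, 1985.

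K. E. Tikhomirov. On the distance of polytopes with few vertices to the Euclidean ball. *Discrete & Computational Geometry*, 53:173–181, 2015.
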